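# Bounds on the Number of Random Hidden Neurons for Arbitrary Measurable Saturating Activation Functions and Random Inputs on a Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**—Huang and Babri showed that $N$ hidden neurons can learn $N$ samples exactly under a very weak condition on the activation function, provided the weights are computed from the inputs. They also gave a one-dimensional example in which random weights fail. This paper locates the dimension at which such failures stop, for inputs and weights that are independent and uniform on the unit sphere of $\mathbb R^n$, with $n$ fixed. Let $n\ge4$, and let the activation be any measurable function that is constant, or merely real analytic, near both ends of its input range. Nothing else is assumed between the ends. Then the $N\times N$ hidden layer output matrix is invertible with probability tending to one if and only if the activation is not almost everywhere a polynomial. The dimension four cannot be lowered. For $n=3$, no input-independent layer of $O(N)$ step neurons succeeds with probability tending to one. For $n=2$, such a layer needs at least order $N^{4/3}$ ramp neurons.

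**Index Terms**—Activation functions, feedforward networks, hidden neurons, lower bounds, random weights.

## I. INTRODUCTION

A single-hidden layer feedforward network (SLFN) with $N$ given hidden neurons can fit all targets at $N$ inputs exactly when its hidden layer output matrix $\mathbf H$ is invertible. Huang and Babri [1] made $\mathbf H$ invertible for every bounded nonconstant activation with a limit at one infinity. Their theorem needs no continuity, but the weights must be computed from the inputs. They justified this with an example in which the arbitrary weights proposed by Sartori and Antsaklis [2] fail for the ramp function. It is natural to ask how far this obstruction reaches, and whether random weights can work for equally irregular activations.

Earlier work on random weights is of two kinds. The first concerns smooth activations and width exactly $N$ [3], [4]. Holzmüller [5] proved almost sure full rank for analytic nonpolynomial activations, and broader claims were refuted in [5], [6]. The second allows a kink or a jump and uses a surplus of parameters [7], [8]. The closest work is by Becchetti, Russo and Skorupinski [9]. For positively homogeneous nonpolynomial activations, they prove a dimension-free width bound that is linear in $N$ for a given angular separation of the inputs. Their inputs need not be random, but the dependence on the separation is unavoidable, and for random inputs in fixed dimension the separation tends to zero.

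This paper shows that, for uniform inputs and weights on a sphere in dimension $n\ge4$, exactly $N$ neurons suffice with high probability for every nonpolynomial measurable activation that is analytic near both ends of its input range. In between, the activation may be a Cantor function, the indicator of a nowhere dense set of positive measure, or nowhere differentiable. I have found no earlier theorem that gives width $N$ for such a class. Lower bounds show that the statement is false for $n=2$ and $n=3$.

The difficulty is that such an activation need not have an isolated singularity, and may have infinitely many jump sizes at every scale. The proof first treats the part of the activation that admits no local relation of finite rank. It then reduces the rest to a countably valued function, and proves an anticoncentration bound that is uniform over all coefficient vectors.

Several ideas are borrowed. Sorting null vectors by their support goes back to Komlós [10], and the last step is the averaging over columns described in [11]. Lemma 2.1 is a positive-measure version of the classical solution of Levi-Civita's functional equation [12]. Lemma 2.5 combines Lindeberg's replacement method with a splitting of the sample in the spirit of Conlon and Gowers [13]. Lemma 2.6 uses Esseen's Fourier argument [14].

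## II. PRELIMINARIES

### A. The Random Interpolation Problem

Let $\sigma$ be the uniform probability on the unit sphere $\mathbb S\subset\mathbb R^n$. In this section $n\ge4$ is fixed. The inputs $X=(x_1,\dots,x_N)$ and the weights $w_1,\dots,w_N$ are independent with law $\sigma$. For a measurable $g:[-1,1]\to\mathbb R$, put
$$\mathbf H=[\,g(w_i\cdot x_j)\,]\qquad(\text{row } j,\ \text{column } i).$$
A common gain and threshold are absorbed in $g$. We may take $g$ to be Borel, and the suprema below are then universally measurable. The condition at the ends is the following.

**(E)** For some $0<a<1$, $g$ is real analytic on $(-1,-a)$ and on $(a,1)$.

"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. Constants $C$ depend only on $n$ and $g$, and $C_r$ may also depend on $r$. The Lebesgue measure of $E$ is $|E|$, and $d(x,x')=\sqrt{1-(x\cdot x')^2}$.

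For $\mathbf c\in\mathbb R^N$, write $S$ for its support, $s$ for the size of $S$, and
$$F_{\mathbf c}(w)=\sum_j c_j\,g(w\cdot x_j).$$
A *circuit* is a nonzero left null vector of $\mathbf H$ with minimal support. Its $s$ rows have rank $s-1$. Hence, for some set $J$ of $s-1$ columns, it is proportional to the vector $\mathbf c^{S,J}$ of signed maximal minors of $\mathbf H_{S,J}$. This vector depends only on $X$ and $(w_i)_{i\in J}$.

Two facts about spherical harmonics are needed [15]. Let $G_k$ be the Gegenbauer polynomial of degree $k$ for $\mathbb S$, with $G_k(1)=1$. First, an integral operator with kernel $K(x\cdot x')$ multiplies harmonics of degree $k$ by $\int K(x\cdot x')G_k(x\cdot x')\,d\sigma(x')$. Second, Laplace's formula gives
$$|G_k(u)|\le \mathbb E\,\bigl(u^2+(1-u^2)\xi^2\bigr)^{k/2},\tag{1}$$
where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. So $|G_k|\le1$, and $G_k\to0$ on $(-1,1)$. Also $\sup_{k\ge1}|G_k|$ is bounded away from $1$ on compact subsets of $(-1,1)$.

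### B. Lemmas for Arbitrary Activations

An *exponential polynomial* is a function $E(\theta)=p\cdot e^{\theta A}p'$, with $A$ a real matrix and $p,p'$ real vectors. A *piece* of $g$ is a function $P(u)=E(\arccos u)$ that equals $g$ on a set of positive measure. Distinct pieces agree at only finitely many points, so there are at most countably many pieces. The *rough set* $R$ consists of the points at which $g$ agrees with no piece.

**Lemma 2.1:** Let $\phi,\psi:\mathbb S\to\mathbb R^r$ be Borel, with $r\ge0$. The set of pairs $(x,w)$ with $w\cdot x\in R$ and $g(w\cdot x)=\phi(x)\cdot\psi(w)$ has measure zero.

In other words, an entry in the rough set almost never takes part in a relation of finite rank.

*Proof:* Suppose not. The law of two uniform points on a random great circle is equivalent to $\sigma\otimes\sigma$, so the set has positive measure on some great circle. Put $\Gamma=g\circ\cos$. In angular coordinates we obtain a set $Y\subset\mathbb R^2$ of positive area on which $\alpha+\beta\in(0,\pi)$, $\cos(\alpha+\beta)\in R$, and
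$$\Gamma(\alpha+\beta)=\phi(\alpha)\cdot\psi(\beta).$$
Among all such sets and representations, choose one with $r$ least. Then $r\ge1$, since otherwise the zero function would be a piece meeting $R$.

By minimality, the part of $Y$ where $\phi(\alpha)$, or $\psi(\beta)$, lies in a given hyperplane is null. Remove the null sections of $Y$, and redefine $\phi,\psi$ at those arguments by $\alpha\mapsto(1,\alpha,\dots,\alpha^{r-1})$. Now the preimage of every hyperplane under $\phi$ or $\psi$ is null. Translate and rescale at a density point, so that $Y$ misses an area of at most $\epsilon=1/(10r)$ in $[-4,4]^2$.

Let $|h|\le2$. Outside an area $2\epsilon$ in $[-2,2]^2$,
$$\phi(\alpha)\cdot\psi(\beta+h)=\phi(\alpha+h)\cdot\psi(\beta).$$
For $r$ independent uniform values of $\alpha$, the vectors $\phi(\alpha)$ almost surely form a basis. Hence there is a matrix $M(h)$ with
$$\psi(\beta+h)=M(h)\psi(\beta)\tag{2}$$
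for all $\beta\in[-2,2]$ outside a set of measure $1/10$. Since $\psi$ spans $\mathbb R^r$ on every set of positive measure, $M(h)$ is unique, and $M(h+h')=M(h)M(h')$ for $|h|,|h'|\le1$.

As $h\to0$, $\psi(\cdot+h)\to\psi$ in measure. By compactness, $|\{\beta\in[-2,2]:|v\cdot\psi(\beta)|<\delta\}|\to0$ as $\delta\to0$, uniformly in unit vectors $v$. With (2), these facts show that $M(h)$ tends to the identity. Therefore $M(h)=e^{hA}$ on $[-1,1]$.

By Fubini's theorem there are $\alpha_0,\beta_0$ such that, for a set of $h$ of positive measure, $(\alpha_0,\beta_0+h)\in Y$ and
$$\Gamma(\alpha_0+\beta_0+h)=\phi(\alpha_0)\cdot e^{hA}\psi(\beta_0).$$
So $g$ agrees with a piece at points of $R$, a contradiction. ∎

**Lemma 2.2:** Fix $B\ge1$, $0<\lambda<1$ and $\eta>0$. Let $(\Omega,\mu)$ be a probability space. Let $0\le\Lambda(\omega,x)\le B$ be a kernel, possibly depending on $N$, with integral $1$ in each variable. Suppose its operator $L^2(\sigma)\to L^2(\mu)$ has norm at most $\lambda$ on functions of mean zero. Put
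$$\rho_S(\omega)=\frac1N\sum_{j\in S}\Lambda(\omega,x_j),\qquad U_S=\{\rho_S\ge\eta\}.$$
Let $\omega_1,\dots,\omega_N$ be independent with law $\mu$, and independent of $X$. Then w.h.p., for all $S$ and with $\alpha=s/N$, both $\mu(U_S)$ and the fraction of the $\omega_i$ in $U_S$ are at least
$$\alpha+(1-\lambda)\alpha(1-\alpha)-3\eta.\tag{3}$$

*Proof:* The kernel $K(x,x')=\int\Lambda(\omega,x)\Lambda(\omega,x')\,d\mu-1$ is bounded by $B$, and its operator has norm at most $\lambda^2$. Let $\hat K=[K(x_j,x_{j'})/N]$. For fixed $k$, expanding the trace gives
$$\mathbb E\operatorname{tr}\hat K^{2k}\le B^2\lambda^{4k-4}+o(1).$$
Markov's inequality with $k$ large shows that $\|\hat K\|\le\lambda$ w.h.p. By Hoeffding's inequality, all row sums of $\hat K$ are $o(1)$ w.h.p. Centering the indicator vector of $S$ now gives
$$\int\rho_S\,d\mu=\alpha,\qquad\int\rho_S^2\,d\mu\le\alpha^2+\lambda\alpha(1-\alpha)+o(1).$$

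The empirical means of $\rho_S$ and $\rho_S^2$ satisfy the same relations up to $o(1)$, uniformly in $S$. To see this, apply Hoeffding's inequality to the $N+N^2$ functions $\Lambda(\cdot,x_j)$ and $\Lambda(\cdot,x_j)\Lambda(\cdot,x_{j'})$. Finally, $\mathbf 1[\rho\ge\eta]\ge2\rho-\rho^2-2\eta$. ∎

### C. Lemmas for Countably Valued Functions

Let $\gamma:\mathbb R\to\mathbb R$ be Borel and countably valued. Assume that it is constant on $(-\infty,-a)$ and on $(a,\infty)$, but not almost everywhere constant. Constants may depend on $\gamma$, which Section III constructs from $g$. Put
$$f_{\mathbf c}(w)=\sum_jc_j\gamma(w\cdot x_j),\qquad \Delta(h)=|\{u:\gamma(u+h)\ne\gamma(u)\}|,\qquad q(t)=\sup_{|h|\le t}\Delta(h).$$
Both $\Delta$ and $q$ are subadditive. Since $\gamma$ is countably valued, $q(0+)=0$, so $q$ is continuous. Also $q(t)>0$ for $t>0$. The function $q$ tells us at what scale to look at $\gamma$.

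Let $\Omega$ be the space of orthonormal pairs $\omega=(w,e)$, with its rotation-invariant law $\mu$. Rotation by an angle $\tau$ in the plane of $\omega$ gives a measure-preserving flow $\omega\mapsto\omega_\tau$. The first vector of $\omega_\tau$ is $w_\tau=w\cos\tau+e\sin\tau$. Define
$$D_\tau(\omega,x)=\gamma(w_\tau\cdot x)-\gamma(w\cdot x),\qquad I_\tau=\mathbf 1[D_\tau\ne0].$$
By invariance, $I_\tau$ has the same mean $p_\tau$ in either variable when the other is fixed.

**Lemma 2.3:** For small $t$ and $|\tau|\le t$,
$$p_\tau\le Cq(t),\qquad p_t\ge q(t)/C,\qquad\int I_\tau(\omega,x)I_\tau(\omega,x')\,d\mu\le\frac{Cq(t)^2}{d(x,x')}.$$

*Proof:* Put $b(u)=(2t)^{-1}|\{u':|u'-u|\le2t,\ \gamma(u')\ne\gamma(u)\}|$. This function vanishes for $|u|>a+2t$, and $\int b\le4q(t)$. If $I_\tau=1$, the value of $\gamma$ at each point within $t$ of $w\cdot x$ differs from $\gamma(w\cdot x)$ or from $\gamma(w_\tau\cdot x)$. Therefore
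$$I_\tau(\omega,x)\le b(w\cdot x)+b(w_\tau\cdot x).\tag{4}$$
This proves the first bound.

Write $\mathbb E[b(w_\tau\cdot x)\mid w]=\tilde b(w\cdot x)$. The function $\tilde b$ vanishes for $|u|>a+3t$ and has the same mean as $b$ under the law of $w\cdot x$. Hence $\int\tilde b\le Cq(t)$. Since $n\ge4$, the projection of $w$ on a plane has bounded density, so $(w\cdot x,w\cdot x')$ has density at most $C/d(x,x')$. Multiplying (4) for $x$ and $x'$ gives four terms. Each is bounded by this density times the integrals of two functions from $\{b,\tilde b\}$. This proves the third bound.

Finally, given $w\cdot x=u$ with $|u|\le(1+a)/2$, the increment $w_t\cdot x-u$ has density at least $1/(Ct)$ on an interval $[-t',t']$, with $t'=t/C$. So $p_t\ge(Ct)^{-1}\int_{-t'}^{t'}\Delta$. For $|h_0|\le t'/2$, average the inequality $\Delta(h_0)\le\Delta(h)+\Delta(h_0-h)$ over $|h|\le t'/2$. This gives $p_t\ge q(t'/2)/C$, and subadditivity gives the second bound. ∎

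**Lemma 2.4:** There is $\epsilon_0>0$ such that w.h.p. every $\mathbf c$ with $1\le s\le\epsilon_0N$ satisfies
$$\sigma\{f_{\mathbf c}\ne0\}\ge6\,\frac sN\log\frac{eN}{s}.$$

*Proof:* We have $\sigma\{x':d(x,x')<y\}\le Cy^3$, so $d^{-5/4}$ has a finite moment of order $11/5$. By the Marcinkiewicz–Zygmund inequality,
$$\sum_{j'\ne j}d(x_j,x_{j'})^{-5/4}\le CN$$
fails with probability $O(N^{-11/10})$ for each $j$. So w.h.p. it holds for all $j$. Hölder's inequality then gives $\sum_{j'\in S\setminus\{j\}}d(x_j,x_{j'})^{-1}\le CN(s/N)^{1/5}$.

Choose $t$ with $q(t)=(A/N)\log(eN/s)$. If exactly one $j\in S$ has $I_t(\omega,x_j)=1$, then $f_{\mathbf c}(w)$ and $f_{\mathbf c}(w_t)$ cannot both vanish. By Lemma 2.3,
$$2\sigma\{f_{\mathbf c}\ne0\}\ge s\,q(t)\Bigl(\frac1C-CA\,(s/N)^{1/5}\log\frac{eN}s\Bigr).$$
Take $A=24C$, and then $\epsilon_0$ small. ∎

For large supports, fix a constant $\ell$, define $t$ by $q(t)=\ell/N$, and let $|\tau|\le t$. Then $t\to0$ and $p_\tau\le C\ell/N$.

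Let $\varphi_r(x,y)$ be the probability density with respect to $\sigma$ that is proportional to $(r-|x-y|)_+$, and let $\mathcal A_r$ be its operator. Given $X$, draw $y_j$ independently from $\varphi_r(x_j,\cdot)$, and put $Y=(y_1,\dots,y_N)$. Unconditionally, the $y_j$ are independent and uniform.

Partition $\mathbb R\setminus\{0\}$ into at most $m_0$ Borel sets, called *types*. A *coloring* $\chi$ gives one of $m_0$ colors to each pair $(j,T)$ of an index and a type. For $Z=(z_1,\dots,z_N)$, an index $j$ *shows* the color $\chi(j,T)$ if $D_\tau(\omega,z_j)\in T$. The vector $\mathbf n(\omega,Z)$ counts how often each color is shown.

**Lemma 2.5:** Given $\ell,m_0,\delta$, there is $r>0$ such that the following holds for all large $N$. For any nonrandom choice of $\tau$, of the types, and of at most $2^N$ Borel functions $\Psi(\omega,\mathbf n)$ with values in $[0,1]$,
$$\mathbb E_X\max_{\chi,\Psi}\Bigl|\int\Psi(\omega,\mathbf n(\omega,X))\,d\mu-\mathbb E_Y\!\int\Psi(\omega,\mathbf n(\omega,Y))\,d\mu\Bigr|\le\delta.$$

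Thus the inputs may be blurred even if the coloring is chosen after they are seen.

*Proof:* For a type $T$, define
$$V_T\Phi(x)=N\int\Phi(\omega)\,\mathbf 1[D_\tau(\omega,x)\in T]\,d\mu.$$
If $|\Phi|\le1$, then $|V_T\Phi|\le C\ell$. The kernel of $V_TV_T^*$ depends only on $x\cdot x'$, and by Lemma 2.3 it is at most $C\ell^2/d(x,x')$. Its eigenvalue in degree $k$ is thus at most $C\ell^2\int|G_k|/d$, which tends to zero by (1). The contraction $\mathcal A_r$ preserves each degree, and tends to the identity on it as $r\to0$. Therefore
$$\|(1-\mathcal A_r)V_T\Phi\|_2\le\varepsilon(r)\qquad(|\Phi|\le1),\tag{5}$$
where $\varepsilon(r)\to0$ as $r\to0$, independently of $N,\tau,T$.

Split the indices into $k_0$ blocks of size at most $2N/k_0$, and replace $x_j$ by $y_j$ one block at a time. At a given step, let $\mathbf n'$ be the count from outside the block, and let $\mathbf e_\kappa$ be the unit vector of the color $\kappa$. If at most one index of the block shows a color, then $\Psi(\omega,\mathbf n)$ equals
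$$\Psi(\omega,\mathbf n')+\sum_{j\in\text{block}}\sum_T\mathbf 1[D_\tau(\omega,z_j)\in T]\bigl(\Psi(\omega,\mathbf n'+\mathbf e_{\chi(j,T)})-\Psi(\omega,\mathbf n')\bigr).$$
If $k\ge2$ indices show a color, the error is at most $3\binom k2$. This bound does not depend on $\chi$ or $\Psi$. Its total expectation, over all steps and both choices of the $z_j$, is at most $C\ell^2/k_0$. Choose $k_0$ to make this at most $\delta/3$.

Put $\Phi_\kappa=\mathbb E_Y[\Psi(\omega,\mathbf n'+\mathbf e_\kappa)-\Psi(\omega,\mathbf n')]$. The step changes the linear terms by at most
$$\frac1N\sum_{j\in\text{block}}\psi(x_j),\qquad\psi=\sum_{T,\kappa}|(1-\mathcal A_r)V_T\Phi_\kappa|.$$
For fixed $\chi$ and $\Psi$, the function $\psi$ depends only on inputs outside the block. It is bounded by $C_1=1+Cm_0^2\ell$, and $\int\psi\,d\sigma\le m_0^2\varepsilon(r)$ by (5). For $\theta>0$, Chernoff's bound gives
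$$\Pr\Bigl(\sum_{j\in\text{block}}\psi(x_j)\ge\frac{\delta N}{3k_0}\Bigr)\le\exp\Bigl(-\frac{\theta\delta N}{3k_0}+Ne^{\theta C_1}m_0^2\varepsilon(r)\Bigr).$$
There are at most $(2m_0^{m_0})^N$ pairs $(\chi,\Psi)$. Choose $\theta$ large and then $r$ small, so that the union bound over these pairs and the $k_0$ steps is $o(1)$. The quantity in the lemma never exceeds $1$, so this completes the proof. ∎

Define
$$Q_S(\omega,\tau)=\sum_{j\in S}\int I_\tau(\omega,y)\,\varphi_r(x_j,y)\,d\sigma(y).$$
Since $\varphi_r$ is Lipschitz, every rotation $O$ satisfies
$$|Q_S(O\omega,\tau)-Q_S(\omega,\tau)|\le C_r\ell\,\|O-1\|.\tag{6}$$

**Lemma 2.6:** For every $\delta>0$ there is $L\ge2$ with the following property. For every $\ell$ there is $r$ such that, for all large $N$ and all $|\tau|\le t$,
$$\mathbb E_X\sup_{\mathbf c}\mu\{\omega:\ f_{\mathbf c}(w_\tau)=f_{\mathbf c}(w),\ Q_S(\omega,\tau)\ge L\}\le\delta.\tag{7}$$

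*Proof:* The coefficients and the jump sizes are first replaced by a bounded amount of information per index.

*Step 1: rounding.* Take a finite measure on $\mathbb R\setminus\{0\}$, and cut at $0$ and at no more than $m$ quantiles. This partitions $\mathbb R\setminus\{0\}$ into at most $2m+2$ points and open intervals, each interval carrying at most a fraction $1/m$ of the mass.

Let $\nu$ be the law of $D_\tau(\omega,x)$, restricted to $\mathbb R\setminus\{0\}$. It does not depend on $x$. Define the types by cutting $\nu$, with $m^2$ in place of $m$. Given $\mathbf c$, let $\nu_{\mathbf c}$ be the sum over $j\in S$ of the images of $\nu$ under multiplication by $c_j$. Its mass is at most $C\ell$. Cut it with parameter $m$, and call the parts *bins*.

Color $(j,T)$ *blank* if $c_j=0$. Otherwise give it the number of the bin containing $c_jT$, if such a bin exists and is bounded. Color the remaining pairs *bad*. For each $j$, at most $m$ types straddle a cut, and they are open intervals. Hence, outside a set of $\omega$ of measure $C\ell/m$, the inputs $X$ show no bad color and at most $m$ nonblank colors.

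By (6), $\Omega$ has a finite partition, depending only on $r$ and $\ell$, on whose cells every $Q_S(\cdot,\tau)$ varies by at most $1$. Let $\Omega_S$ be the union of the cells that meet $\{Q_S\ge L\}$. Define $\Psi(\omega,\mathbf n)$ as the indicator that all of the following hold:

- $\omega\in\Omega_S$;
- $\mathbf n$ contains no bad color and at most $m$ nonblank colors;
- $0$ belongs to the Minkowski sum of the bins counted by $\mathbf n$, with multiplicity.

Each such $\Psi$ is determined by a set of cells and a finite table, so it belongs to a nonrandom family whose size is independent of $N$. Up to measure $C\ell/m$, the event in (7) implies $\Psi(\omega,\mathbf n(\omega,X))=1$. By Lemma 2.5, with $m_0=2m^2+4$, it remains to bound $\mathbb E_Y\int\Psi(\omega,\mathbf n(\omega,Y))\,d\mu$.

*Step 2: independent jumps.* Fix $X$ and $\omega\in\Omega_S$. The variables $\xi_j=c_jD_\tau(\omega,y_j)$ are independent, and each is nonzero with probability at most $C_r\ell/N$. Let $\nu_\omega$ be the sum of their laws, restricted to $\mathbb R\setminus\{0\}$. Its mass is $Q=Q_S(\omega,\tau)\ge L/2$. By Le Cam's coupling, the multiset of nonzero $\xi_j$ is within total variation distance $\sum_j\Pr(\xi_j\ne0)^2\le C_r\ell^2/N$ of a Poisson process with intensity $\nu_\omega$.

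Let $\Sigma$ be the sum of the points of this process. Obtain $\Sigma^-$ and $\Sigma^+$ by moving each point in a bounded open bin to its lower and upper endpoint, respectively. The event $\Psi=1$ requires $\Sigma=0$ or $\Sigma^-<0<\Sigma^+$.

For the first possibility, Fourier inversion and Jensen's inequality give
$$\Pr(\Sigma=0)\le\limsup_{\Theta\to\infty}\frac1{2\Theta}\int_{-\Theta}^{\Theta}e^{-\int(1-\cos\theta\xi)\,d\nu_\omega(\xi)}d\theta\le\frac1{2\pi}\int_0^{2\pi}e^{-Q(1-\cos\theta)}d\theta\le\frac C{\sqrt L}.$$

For the second, put $M_\omega=\max_B\nu_\omega(B)$, over the open bins $B$. The distribution functions of the two roundings of one point differ by at most $M_\omega/Q$. Condition on the number of points, whose mean is $Q$, and change the rounding one point at a time. This gives
$$\Pr(\Sigma^-<0<\Sigma^+)\le\Pr(\Sigma^-<0)-\Pr(\Sigma^+<0)\le M_\omega.$$

*Step 3: no open bin is locally heavy.* We have
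$$\int M_\omega^2\,d\mu\le\frac{C_r\ell^2}N+\mathbb E_Y\sum_{j\ne j'}\sum_{B\text{ open}}\mu\{\xi_j\in B,\ \xi_{j'}\in B\}.\tag{8}$$
The value $D_\tau(\omega,y)$ depends only on $v=(w\cdot y,e\cdot y)$. For independent uniform $\omega,y,y'$, the corresponding vectors $v,v'$ are independent, and
$$z:=y\cdot y'=v\cdot v'+\sqrt{(1-|v|^2)(1-|v'|^2)}\;\zeta.\tag{9}$$
Here $\zeta$ is independent of $v,v'$ and is a coordinate of a uniform unit vector in $\mathbb R^{n-2}$. It has a density because $n\ge4$.

Let $\vartheta(z;v,v')$ be the density of the conditional law of $z$ with respect to its unconditional law. By Bayes' rule and rotation invariance, for almost every fixed $y,y'$, the pair $(v,v')$ has density $\vartheta(y\cdot y';\cdot,\cdot)$ with respect to the product of its marginals. The part of the double sum in (8) on which $\vartheta\le A$ is therefore at most
$$A\sum_{B\text{ open}}\nu_{\mathbf c}(B)^2\le CA\ell^2/m.$$

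The remaining part is bounded by a quantity independent of $\mathbf c$, with expectation at most
$$N^2\Pr\bigl(I_\tau(\omega,y)=I_\tau(\omega,y')=1,\ \vartheta>A\bigr).\tag{10}$$
For fixed $v,v'$, the set $\{z:\vartheta>A\}$ has unconditional probability at most $1/A$. So its length tends to zero uniformly as $A\to\infty$. By (9), its conditional probability does too, uniformly for $|v|,|v'|\le1-\beta$, for any fixed $\beta>0$.

Moreover, $\Pr(I_\tau=1,\ |v|>1-\beta)\le C\beta\ell/N$. This follows from (4), because the flow preserves $|v|$, and because $|v|>1-\beta$ has probability at most $C\beta$ given any value of $w\cdot y$ in the support of $b$. Thus (10) is at most $\ell^2\varepsilon'(A)$, where $\varepsilon'(A)\to0$ independently of $N,\tau,m,r$.

Let $\delta'$ be the error allowed in Lemma 2.5. Altogether, the left side of (7) is at most
$$\frac C{\sqrt L}+\frac{C\ell}m+\ell\sqrt{\frac{CA}m+\varepsilon'(A)}+\delta'+o(1).$$
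Take $\delta'=\delta/4$ and choose $L$. Given $\ell$, choose $A$, then $m$, and finally $r$. ∎

Now take
$$\Lambda(\omega,x)=p_t^{-1}\int I_t(\omega,y)\varphi_r(x,y)\,d\sigma(y),\qquad\text{so that}\qquad\rho_S=\frac{Q_S(\cdot,t)}{Np_t}.$$

**Lemma 2.7:** For large $N$, this kernel satisfies the hypotheses of Lemma 2.2, with $\lambda$ independent of $\ell$ and $r$. Given $\eta,\delta>0$, there are $\ell$ and $r$ such that, for large $N$,
$$\mathbb E_X\sup_{\mathbf c}\mu\{\omega\in U_S:f_{\mathbf c}(w)=0\}\le\delta.$$

*Proof:* The kernel is bounded by $\max\varphi_r$ and has integral $1$ in each variable. Its operator is $\mathcal R\mathcal A_r$, where $\mathcal R$ has kernel $I_t/p_t$. By Lemma 2.3, the kernel of $\mathcal R^*\mathcal R$ is a probability density bounded by $C/d$. So at least half of its mass lies where $d$ exceeds a fixed positive constant. By (1), its eigenvalues in all positive degrees are bounded away from $1$. This proves the first claim.

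Let $E=\{\omega\in U_S:f_{\mathbf c}(w)=0\}$. Let $\tau$ be the difference of two independent uniform points of $[0,t]$, so its density is at most $1/t$. The Cauchy–Schwarz inequality along the flow gives $\mu(E)^2\le\Pr(\omega\in E,\ \omega_\tau\in E)$. Consequently
$$\mu(E)^2\le\Pr\bigl(f_{\mathbf c}(w_\tau)=f_{\mathbf c}(w),\ Q_S(\omega,\tau)\ge L\bigr)+\sup_{\omega\in U_S}\frac{|E_\omega|}t,\tag{11}$$
where $E_\omega=\{\tau\in[-t,t]:Q_S(\omega,\tau)<L\}$.

Take $L$ from Lemma 2.6 with error $\delta^2/2$, and an integer $k\ge6/\delta^2$. Choose $\ell$ so large that $Np_t\eta\ge4kL$, and take $r$ from Lemma 2.6. The first term of (11) then has expected supremum at most $\delta^2/2$.

Fix $\omega\in U_S$. The function $\varrho(h,h')=Q_S(\omega_h,h'-h)$ is a continuous pseudometric, and $\varrho(0,t)\ge4kL$. Choose $h_1,\dots,h_k\in[0,t]$ with $\varrho(0,h_i)=4iL$. By (6) and $t\to0$, we have $\varrho(h_i,h_i+\tau)<2L$ for all $\tau\in E_\omega$ once $N$ is large. Hence the $k$ translates $h_i+E_\omega$ are disjoint subsets of $[-t,2t]$. This gives $|E_\omega|/t\le3/k\le\delta^2/2$. Thus $\mathbb E_X\sup_{\mathbf c}\mu(E)^2\le\delta^2$, and the lemma follows. ∎

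## III. BOUNDS ON THE NUMBER OF RANDOM HIDDEN NEURONS

**Theorem 3.1:** Fix $n\ge4$. Let the $N$ inputs and $N$ weight vectors be independent and uniform on $\mathbb S$, and let $g$ be measurable and satisfy (E). Then $\mathbf H$ is invertible w.h.p. if and only if $g$ is not almost everywhere equal to a polynomial.

*Proof:* For a polynomial, the rank of $\mathbf H$ is bounded independently of $N$. Assume that $g$ is not almost everywhere a polynomial.

*Case 1: $|R|>0$.* Join row $j$ to column $i$ when $w_i\cdot x_j\in R$. Fix $S$, $J$, $j\in S$ and $i\notin J$, and condition on everything except $x_j$ and $w_i$. If $\mathbf c^{S,J}$ has support $S$ and annihilates column $i$, then solving for entry $(j,i)$ gives a relation $g(w_i\cdot x_j)=\phi(x_j)\cdot\psi(w_i)$. By Lemma 2.1, almost surely $j$ and $i$ are not joined in that event. So, almost surely, all neighbors of the support of a circuit lie among the $s-1$ columns of $J$.

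Let $p=\Pr(w\cdot x\in R)>0$. W.h.p. every row and column has at least $pN/2$ neighbors. Any such support then has $pN/2\le s\le(1-p/2)N$. By (1), the kernel $\Lambda=\mathbf 1[w\cdot x\in R]/p$ satisfies the hypotheses of Lemma 2.2. With $\eta$ small, that lemma shows that w.h.p. every set of such a size has at least $s$ neighbors. So w.h.p. there is no circuit.

*Case 2: $|R|=0$ and there is one piece $P$.* We may replace $g$ by $P$. Then $\det\mathbf H$ is analytic on the connected open set where $w_i\ne\pm x_j$ for all $i,j$.

If it vanished identically, the functions $w\mapsto P(w\cdot x)$ would span a space of dimension less than $N$. Restricting to a great circle, the translates of $P(\cos\theta)$ would span a finite-dimensional space. Then $P(\cos\theta)$ would be an even trigonometric polynomial, and $P$ a polynomial. Hence $\det\mathbf H\ne0$ almost surely.

*Case 3: $|R|=0$ and there are at least two pieces $P_1,P_2,\dots$.* For almost every $u$ there is a unique index $\iota(u)$ with $g(u)=P_{\iota(u)}(u)$. By (E) and analyticity, $\iota$ is almost everywhere constant on each end interval.

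Choose a degree $k$ for which the numbers
$$\hat P_i=\int P_i(v\cdot x)G_k(v\cdot x)\,d\sigma(v)$$
differ for $i=1,2$. Put $\gamma(u)=\hat P_{\iota(u)}$. After a change on a null set and an extension by constants, $\gamma$ is as in Section II-C.

Fix $X$ and $\mathbf c$. For each of the countably many tuples $(i_j)$, the function $v\mapsto\sum_jc_jP_{i_j}(v\cdot x_j)$ is analytic on the connected set $\mathbb S\setminus\{\pm x_1,\dots,\pm x_N\}$. So it vanishes identically or only on a null set. Therefore, for almost every zero $w$ of $F_{\mathbf c}$,
$$\sum_jc_jP_{\iota(w\cdot x_j)}(v\cdot x_j)=0\quad\text{for all }v.$$
Multiply by $G_k(v\cdot v_0)$, for a fixed $v_0\in\mathbb S$, and integrate over $v$. The result is $f_{\mathbf c'}(w)=0$, where $c_j'=c_jG_k(x_j\cdot v_0)$. Almost surely $\mathbf c'$ has the same support as $\mathbf c$. Thus Lemmas 2.4 and 2.7 hold with $F_{\mathbf c}$ in place of $f_{\mathbf c}$.

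Fix $0<\epsilon\le\min(\epsilon_0,1/4)$ and put $\eta=(1-\lambda)\epsilon(1-\epsilon)/4$. Choose $\delta\le\epsilon$ with $8\delta^\eta<1$, and apply Lemma 2.7 with error $\delta^2$. Call $X$ *good* if it satisfies Lemma 2.4, the lower bound (3) for $\mu(U_S)$, and
$$\mu\{\omega\in U_S:F_{\mathbf c}(w)=0\}\le\delta\quad\text{for all }\mathbf c.\tag{12}$$
By Markov's inequality, $X$ is good with probability at least $1-\epsilon-o(1)$. Complete each $w_i$ independently to a pair $\omega_i$ with law $\mu$.

First consider circuits with $s\le\epsilon N$. Given a good $X$ and the columns in $J$, the vector $\mathbf c^{S,J}$ must annihilate at least $N/2$ further independent columns. By Lemma 2.4, the total probability is at most
$$\sum_{s\le\epsilon N}\binom Ns\binom N{s-1}e^{-3s\log(eN/s)}\le\sum_{s\le\epsilon N}\Bigl(\frac s{eN}\Bigr)^s=o(1).$$

Next consider circuits with $\epsilon N\le s\le(1-\epsilon)N$. By Lemma 2.2, w.h.p. every corresponding $U_S$ contains at least $s+\eta N$ of the $\omega_i$. So at least $\eta N$ columns outside $J$ must fall in the set in (12) for $\mathbf c^{S,J}$. A union bound over $S$, $J$ and these columns gives probability at most $8^N\delta^{\eta N}=o(1)$.

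Call a vector *wide* if its support has more than $(1-\epsilon)N$ elements. We have shown that, with probability at least $1-\epsilon-o(1)$, $X$ is good and all nonzero left null vectors are wide. Since $\mathbf H^T$ has the same law as $\mathbf H$, all nonzero right null vectors are also wide with probability at least $1-\epsilon-o(1)$. For good $X$ and wide $\mathbf c$, (3) and (12) give
$$\sigma\{F_{\mathbf c}=0\}\le\delta+\epsilon+3\eta\le3\epsilon.$$

For each $i$, choose measurably a nonzero left null vector $\mathbf c^{(i)}$ of $\mathbf H$ with column $i$ deleted. It is independent of $w_i$. So the event
$$\mathcal E_i=\{X\text{ is good},\ \mathbf c^{(i)}\text{ is wide},\ F_{\mathbf c^{(i)}}(w_i)=0\}$$
has probability at most $3\epsilon$.

Suppose that $\mathbf H$ is singular, $X$ is good, and all nonzero null vectors on both sides are wide. At least $N/2$ columns then lie in the span of the others. For each of them, $\mathbf c^{(i)}$ is a left null vector of $\mathbf H$, so $\mathcal E_i$ occurs. By Markov's inequality, this situation has probability at most $6\epsilon$. Hence $\limsup\Pr(\det\mathbf H=0)\le8\epsilon$, and $\epsilon$ was arbitrary. ∎

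When $\mathbf H$ is invertible, the output weights $\beta=\mathbf H^{-1}\mathbf T$ fit any target matrix $\mathbf T$ with zero error. No smaller hidden layer chosen independently of the targets can do so. The next theorem shows that the restriction on $n$ is necessary, even for other weight distributions.

**Theorem 3.2:** Let the $N$ inputs be independent and uniform on $\mathbb S$. Let $\mathbf H$ be the output matrix of $M$ neurons $g_0(w_i\cdot x+b_i)$, whose weights and thresholds are chosen in any way independent of the inputs.

(a) If $n=3$ and $g_0$ is a step function with $K$ jumps, then
$$\Pr(\operatorname{rank}\mathbf H=N)\le\exp\Bigl(-\frac{N(N-1)}{2K^2M^2+4}\Bigr).$$

(b) If $n=2$, $g_0$ consists of finitely many polynomial pieces of degree at most $k$, and $M=o(N^{1+1/(2k+1)})$, then $\operatorname{rank}\mathbf H<N$ w.h.p.

The proof is in the Appendix.

## IV. DISCUSSION

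The conclusion of [1] singles out activations that are constant outside a bounded interval as the ones met in hardware. Theorem 3.1 covers every measurable function of this kind that is not almost everywhere constant, as soon as the gain is large enough to reach saturation on both sides. The gain does not depend on $N$ or on the inputs.

Huang and Babri also conjectured that nonlinearity alone decides whether $N$ neurons suffice. Under the assumptions of Theorem 3.1, the corresponding statement for random weights is true, with "nonlinear" replaced by "nonpolynomial."

The result has limits. It uses uniform inputs and weights, a common gain and threshold, and a fixed dimension. It gives no rate of convergence and no bound on the condition number of $\mathbf H$.

Condition (E) is used only in Case 3. The functions left open are those covered almost everywhere by pieces that keep alternating near $u=1$ or $u=-1$. I do not know whether (E) can be removed for them. Theorem 3.2 shows that the whole class cannot be treated for $n=2$ or $n=3$, but it does not classify the activations that succeed there.

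## V. CONCLUSION

For uniform inputs and weights on a sphere in fixed dimension $n\ge4$, $N$ random hidden neurons learn $N$ samples exactly with high probability, for every nonpolynomial measurable activation that is analytic near both ends of its input range. In this setting, the bound of Huang and Babri holds without computing the hidden weights. Failures of the kind they observed persist through dimension three.

## APPENDIX

*Proof of Theorem 3.2:* Condition on the hidden layer.

(a) The jumps of the neurons lie on at most $KM$ circles. These divide the sphere into at most $Z=K^2M^2+2$ regions, and two inputs in one region give equal rows. By Maclaurin's inequality, the probability that $N$ independent inputs occupy distinct regions is largest when there are $Z$ regions of equal measure. It is therefore at most
$$\prod_{i<N}(1-i/Z)_+\le e^{-N(N-1)/(2Z)}.$$

(b) We may assume $M\ge N$. Let $K\ge1$ bound the number of breakpoints, and put $D=2k+1$. The neurons have at most $2KM$ breakpoints on the circle. Divide the circle into $Z=4KM$ equal arcs, and call an arc *free* if its interior contains no breakpoint. At least half of the arcs are free.

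On a free arc, every neuron is a trigonometric polynomial of degree at most $k$. These form a space of dimension $D$, so any $D+1$ inputs in that arc give dependent rows.

Let $W$ count the sets of $D+1$ inputs that lie in a common free arc. Since $Z^D=o(N^{D+1})$,
$$\mathbb EW\ge\tfrac12\binom N{D+1}Z^{-D}\to\infty.$$
Disjoint sets of inputs are independent. Two sets that share $i\ge1$ inputs are both counted with probability at most $Z^{-(2D+1-i)}$. Hence, with an implied constant depending only on $k$,
$$\frac{\operatorname{Var}W}{(\mathbb EW)^2}=O\Bigl(\sum_{i=1}^{D+1}\frac{Z^{i-1}}{N^i}\Bigr)=O\Bigl(\frac{Z^D}{N^{D+1}}\Bigr)\to0.$$
So $W>0$ w.h.p. The exponent in (b) is $2$ for the signum function and $4/3$ for the ramp function. ∎
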